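# The Length of Infimal Trajectories in Convex Programmes with Unattained Infima

Claude

*Autonomous unpublished manuscript*

An unattained infimum of an analytic convex programme can be approached along Obuchowska's infimal trajectory, whose point with parameter $T$ lies at a distance of order $T$ from the start. We ask for the length $\Lambda(T)$ of this curve. Suppose that the objective has a positive definite Hessian, and that the constraints are convex polynomials defining a strictly feasible region that contains no line. If $\psi$ is nondecreasing and $\int^\infty dt/(t\psi(t)^2)<\infty$, we prove that $\Lambda(T)=o(T\psi(T))$ for almost every starting point. If the integral diverges, this bound fails at every starting point for a suitable objective on the positive quadrant. When the constraints have degree at most two and the infimum is finite, every starting point gives $\Lambda(T)=o(T^{3/2})$, and this cannot be improved. Without constraints there is no bound in terms of $T$ alone. For objectives bounded below, the same integral test then applies with $\psi$ evaluated at the reciprocal of the norm of the gradient.

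## 1. INTRODUCTION

Our subject is the programme

$$\text{minimize } f_0(x)\quad\text{subject to: } x\in\mathscr R=\{x\in R^n \mid f_i(x)\le 0,\ i\in I=\{1,\dots,m\}\},\tag{1.1}$$

where $n\ge2$, $m\ge0$, and all the functions are convex and analytic on $R^n$. We write $f=f_0$, assume that $\mathscr R^\circ=\{x\mid f_i(x)<0,\ i\in I\}$ is nonempty, and put $B=-\sum_{i\in I}\ln(-f_i)$.

Suppose that $f$ strictly decreases along a direction of recession $p$ of $\mathscr R$, so that (1.1) has no solution. Abrams [1] treated such programmes by projection. Obuchowska [12] proposed instead to follow the *infimal trajectory*

$$C(t)=\operatorname{argmin}\Big\{f(x)+\frac1tB(x)\ \Big|\ x\in\mathscr R^\circ,\ \ x-x_0-tp\perp\nabla f(x_0)\Big\},\qquad t>0,\tag{1.2}$$

determined by a starting point $x_0\in\mathscr R^\circ$. The unconstrained case is studied in [13]. Under the nondegeneracy assumptions of Section 2, the curve is analytic, $f(C(t))$ tends to the infimum, and $\|C(t)\|$ is of order $t$. A method that follows the curve has to cover the length

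$$\Lambda(T)=\int_1^T\|C'(t)\|\,dt .$$

How much larger than $T$ can this be? We have not found this question in the literature.

For gradient curves of convex functions, the length is at most the diameter times a constant depending on the dimension [5, 9]. Barrier curves behave differently. Gilbert, Gonzaga, and Karas [8] found central paths of infinite variation for $C^\infty$ data. Bolte and Pauwels [3] constructed $C^k$ convex functions with a nonconvergent Newton flow, or with a Tikhonov path of infinite length. When the solution set is compact, analyticity makes the central path converge [10], but analyticity gives no control at infinity. For semialgebraic data the coordinates of $C(t)$ are eventually monotone, so $\Lambda(T)=O(T)$. The average curvature bound of [7] for linear programmes also rests on algebraic structure.

We assume no such structure for the objective, and determine both the worst and the typical length. To describe the results, let $\nabla^2f$ be positive definite, and let the constraints be convex polynomials such that $\mathscr R$ contains no line. The theorems themselves assume less.

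If the constraints have degree at most two and the infimum is finite, then $\Lambda(T)=o(T^{3/2})$ for every $x_0$ (Theorem 3.1). No better bound holds, even after a set of starting points of the first category is discarded (Theorem 4.1(i)).

For almost every $x_0$ the curve is far shorter, whatever the degrees and whether or not the infimum is finite. The bound $o(T\psi(T))$ holds almost everywhere for all these programmes if and only if $\int^\infty dt/(t\psi(t)^2)$ converges (Theorems 3.2 and 4.1(ii)). For instance,

$$\Lambda(T)=o\big(T(\ln T)^{1/2}(\ln\ln T)^{\alpha}\big)$$

holds almost everywhere when $\alpha>1/2$, and can fail everywhere when $\alpha=1/2$.

For $m=0$ the trajectory is an orbit of the continuous Newton method, and all orbits can be arbitrarily long in terms of $T$ (Theorem 4.2). If $f$ is bounded below, the integral test survives with $\psi$ evaluated at $1/\|\nabla f(C(T))\|$ (Theorem 3.3).

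We pass from an average of the squared speed to the length as in Zygmund's bound for the radial variation of bounded holomorphic functions [16]. In that setting some radii always have finite variation [4], whereas in our examples no starting point is good. The main step is the bound on the average. We obtain it by showing that the squared speed is dominated, up to controlled terms, by a Jacobian determinant.

## 2. PRELIMINARY RESULTS

Let $0^+g$ denote the cone of recession of a convex function $g$. A vector $s$ belongs to it as soon as $g$ is bounded above on one half-line with direction $s$ [14, Theorem 8.6]. Put

$$\mathscr K=\bigcap_{i=0}^m0^+f_i,\qquad D_f^==0^+f\cap(-0^+f),\qquad \phi_t=f+\frac1tB .$$

We assume throughout that

$$\mathscr K\ne\{0\},\qquad \mathscr K\cap D_f^==\{0\},\qquad \nabla^2f+\nabla^2B\ \text{ is positive definite on }\mathscr R^\circ,\tag{2.1}$$

and we fix a unit vector $p\in\mathscr K$. The last two conditions hold when $\nabla^2f$ is positive definite. The letter $K$ denotes positive constants that may change from line to line.

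If $s\in\mathscr K\setminus\{0\}$, then $\langle\nabla f(x),s\rangle<0$ for every $x$. Otherwise $f$ would be constant on a half-line with direction $s$, hence by analyticity on a line, and $s$ would lie in $D_f^=$.

DEFINITION 2.1. (i) Let

$$W=\{w\mid\langle w,p\rangle=1,\ \langle w,s\rangle>0\ \text{ for all } s\in\mathscr K\setminus\{0\}\}.$$

This is an open subset of a hyperplane, and we give it the Lebesgue measure of that hyperplane. A triple $(t,w,b)\in(0,\infty)\times W\times R$ is *admissible* if the hyperplane $\langle w,x\rangle=t+b$ meets $\mathscr R^\circ$. We denote by $x(t,w,b)$ the minimizer of $\phi_t$ on the intersection.

(ii) A *gauge* is a continuous nondecreasing function $\psi:(0,\infty)\to(0,\infty)$. We put

$$\mathscr I(\psi)=\int_1^\infty\frac{dt}{t\,\psi(t)^2}.$$

(iii) The programme satisfies *condition* (H) if there are $i\in I\cup\{0\}$, $s\in\mathscr K$, and $\gamma>0$ such that $\langle\nabla f_i(x),s\rangle\le-\gamma$ for all $x$.

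The curve (1.2) is $C(t)=x(t,w,b)$ with

$$w=\frac{\nabla f(x_0)}{\langle\nabla f(x_0),p\rangle}\in W,\qquad b=\langle w,x_0\rangle .\tag{2.2}$$

*Remark* 1. Condition (H) holds whenever the constraints are convex polynomials and $\mathscr R$ contains no line. Indeed, for $i\in I$ the function $\sigma\mapsto f_i(x+\sigma p)$ is a convex nonincreasing polynomial, so it is affine. Its slope is the value at $p$ of the recession function of $f_i$, which does not depend on $x$ [14, Theorem 8.5]. If all these slopes vanished, $\mathscr R$ would contain a line.

The first lemma contains the facts from [12] that we need, in a form uniform in $w$.

LEMMA 2.1. (i) *For each admissible triple the minimizer $x=x(t,w,b)$ exists, is unique, and satisfies*

$$\nabla f(x)+\frac1t\nabla B(x)+\lambda w=0,\qquad\langle w,x\rangle=t+b,\tag{2.3}$$

*with $\lambda>0$. Both $x$ and $\lambda$ are analytic in $(t,w,b)$.*

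*Now fix $b$ and a compact set $\Omega\subset W$. There is $t_0\ge1$ such that all triples with $t\ge t_0$, $w\in\Omega$ are admissible, and the following hold uniformly for them.*

(ii) $\|x\|\le Kt$.

(iii) *$f(x)\to\inf_{\mathscr R}f$ as $t\to\infty$. If the infimum is finite, then $t\lambda\to0$.*

(iv) *If* (H) *holds, then $\lambda\ge1/(Kt^2)$.*

*Proof.* Suppose that $x_k\in\mathscr R^\circ$, $\|x_k\|\to\infty$, $\inf t_k>0$, and $\phi_{t_k}(x_k)$ is bounded above. Each $f_i$ has an affine minorant, so $B(x_k)\ge-K\ln\|x_k\|$ for large $k$. Hence $f_i(x_k)\le o(\|x_k\|)$ for all $i\in I\cup\{0\}$. If $s$ is a cluster point of $x_k/\|x_k\|$, convexity gives $f_i(\sigma s)\le f_i(0)$ for $\sigma>0$. Thus $s\in\mathscr K$, and so

$$\langle w,s\rangle>0\qquad\text{for all }w\in W.\tag{2.4}$$

(i) By (2.4), the level sets of $\phi_t$ on the hyperplane are bounded. Moreover, $\phi_t$ tends to $+\infty$ at the boundary of $\mathscr R^\circ$ and has a positive definite Hessian. This gives existence, uniqueness, and (2.3). The implicit function theorem gives analyticity. For $s\in\mathscr K\setminus\{0\}$, (2.3) yields

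$$\lambda\langle w,s\rangle=-\langle\nabla f(x),s\rangle+\frac1t\sum_{i\in I}\frac{-\langle\nabla f_i(x),s\rangle}{-f_i(x)}.\tag{2.5}$$

The first term on the right is positive and the others are nonnegative, so $\lambda>0$.

(ii) Fix $\bar x\in\mathscr R^\circ$. For large $t$ the hyperplane meets the half-line $\bar x+\sigma p$, $\sigma\ge0$, along which $f$ and $B$ do not increase. So the triple is admissible, and $\phi_t(x)\le f(\bar x)+|B(\bar x)|$. If $\|x\|/t\to\infty$ along a sequence, then $\langle w,x\rangle/\|x\|\to0$. Passing to a subsequence contradicts (2.4).

(iii) For $y\in\mathscr R$ we have $\langle\nabla f_i(x),y-x\rangle\le-f_i(x)$, $i\in I$, and hence $\langle\nabla B(x),y-x\rangle\le m$. Convexity of $f$ and (2.3) now give

$$f(x)+\lambda\,(t+b-\langle w,y\rangle)\le f(y)+m/t .$$

Both claims follow by taking $f(y)$ close to the infimum.

(iv) Use (2.5) and the bound $-f_i(x)\le Kt$, which follows from (ii). ∎

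Write $H=\nabla^2\phi_t(x)$. Since

$$\nabla^2B=\sum_{i\in I}\Big(\frac{\nabla f_i\nabla f_i^T}{f_i^2}+\frac{\nabla^2f_i}{-f_i}\Big),\tag{2.6}$$

the Cauchy–Schwarz inequality gives

$$\langle\nabla B,\xi\rangle^2\le m\,\xi^T\nabla^2B\,\xi\le mt\,\xi^TH\xi,\qquad\xi\in R^n.\tag{2.7}$$

Fix $b$ and a unit vector $e\perp p$, and put

$$\tau=\ln t,\qquad \ell=-\ln\lambda,\qquad z=\frac{\langle e,x\rangle}{t},\qquad \mu=\frac m{t^2\lambda}.$$

The subscripts $t$ and $\tau$ denote partial derivatives. The subscript $e$ denotes the derivative with respect to $w$ in the direction $e$.

LEMMA 2.2. *There are continuous functions $v,a,d$, $\kappa>0$, and $\omega\ge0$ of $(t,w)$ such that*

$$\langle e,x_t\rangle=v+a,\qquad a^2\le\mu\omega,\qquad d^2\le\mu\kappa,\tag{2.8}$$

$$z_\tau=v+a-z,\qquad z_e=-zv-\omega,\qquad\ell_\tau=\kappa+d,\qquad\ell_e=v-\kappa z.\tag{2.9}$$

*Consequently the Jacobian $J=z_\tau\ell_e-z_e\ell_\tau$ equals*

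$$J=v^2+\kappa\omega+\kappa z^2+v(a-z+zd)-a\kappa z+\omega d.\tag{2.10}$$

*Proof.* Let

$$q=\frac1{\langle w,H^{-1}w\rangle},\qquad V=qH^{-1}w,\qquad P=H^{-1}-\frac{VV^T}{q}.$$

Then $V^THV=q$ and $PHP=P$, so $P$ is positive semidefinite. The system $H\xi+\nu w=g$, $\langle w,\xi\rangle=c$ has the unique solution $\xi=cV+Pg$, $\nu=\langle V,g\rangle-qc$.

Differentiating (2.3) shows that $(x_t,\lambda_t)$ solves this system with $g=\nabla B/t^2$, $c=1$. Likewise $(x_e,\lambda_e)$ solves it with $g=-\lambda e$, $c=-tz$. This gives the equation in (2.8) and all of (2.9), with

$$v=\langle e,V\rangle,\quad a=\frac{\langle Pe,\nabla B\rangle}{t^2},\quad d=-\frac{\langle V,\nabla B\rangle}{t\lambda},\quad\kappa=\frac{tq}\lambda,\quad\omega=\frac{\lambda\langle e,Pe\rangle}t .$$

The inequalities in (2.8) are (2.7) for $\xi=Pe$ and for $\xi=V$. Multiplying out gives (2.10). ∎

LEMMA 2.3. *Suppose that $\nabla^2f$ is nonsingular at some point. Let $Z\subset W\times R$ be a Borel set whose section at every $b$ has measure zero in $W$. Then, for almost every $x_0$, the pair* (2.2) *lies outside $Z$.*

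*Proof.* By Fubini's theorem $Z$ is a null set. By analyticity $\nabla^2f$ is nonsingular on an open set of full measure. It suffices to show that $x_0\mapsto(w,b)$ is a local diffeomorphism on this set.

If the derivative of $w$ in a direction $\xi$ vanishes, then $\xi=c(\nabla^2f(x_0))^{-1}w$ for some $c$. The derivative of $b$ in this direction is then $c\langle w,(\nabla^2f(x_0))^{-1}w\rangle$, which vanishes only for $c=0$. ∎

## 3. LENGTH OF THE INFIMAL TRAJECTORY

We begin with the bound that is valid for all starting points.

THEOREM 3.1. *Let $f_i$, $i\in I$, be convex polynomials of degree at most two. Assume that $\mathscr R$ contains no line and that $\inf_{\mathscr R}f$ is finite. Then $\Lambda(T)=o(T^{3/2})$ for every $x_0\in\mathscr R^\circ$.*

*Proof.* We first use the Dikin ellipsoid, as in [11]. If $\xi^T\nabla^2B(x)\xi\le1/4$, then (2.6) gives

$$f_i(x\pm\xi)\le f_i(x)+\tfrac12|f_i(x)|+\tfrac18|f_i(x)|<0,\qquad i\in I.$$

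Next, $x\pm\xi\in\mathscr R$ implies $\|\xi\|\le K(1+\|x\|)$. Otherwise a limit of vectors $\xi/\|\xi\|$ and its negative would both be directions of recession of $\mathscr R$. Together with Lemma 2.1(ii), this shows that along the trajectory

$$\|\xi\|^2\le Kt^2\,\xi^T\nabla^2B\,\xi\le Kt^3\,\xi^TH\xi,\qquad\xi\in R^n.$$

Put $E=x_t^THx_t$. Differentiating (2.3) and using (2.7), we find

$$E=-\lambda_t+\frac{\langle\nabla B,x_t\rangle}{t^2}\le-\lambda_t+\sqrt{\frac{mE}{t^3}},$$

so $E\le-2\lambda_t+m/t^3$. By Lemma 2.1(iii),

$$\int_T^{2T}E\,dt\le2\lambda(T)+\frac m{T^2}=o(1/T).$$

Hence $\int_T^{2T}\|x_t\|^2dt=o(T^2)$, and $\Lambda(2T)-\Lambda(T)=o(T^{3/2})$ by the Cauchy–Schwarz inequality. Summing over dyadic intervals completes the proof. ∎

The next lemma says that the squared speed, averaged over $w$ and over $\ln t$, is bounded.

LEMMA 3.1. *Assume* (H). *For every $b$ and every compact $\Omega\subset W$ there are $t_1>1$ and $K$ such that*

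$$\int_\Omega\int_{t_1}^T\|x_t(t,w,b)\|^2\,\frac{dt}t\,dw\le K\ln T,\qquad T\ge t_1.\tag{3.1}$$

*Proof.* Choose a smooth function $\chi:W\to[0,1]$ with compact support $\Omega'$, equal to $1$ on $\Omega$. Apply Lemma 2.1 to $\Omega'$, and put $\tau_0=\ln t_0$, $\ln t_1=\tau_0+1$, and $S=\ln T$.

Let $\eta(\tau,w)=\eta_0(\tau)\chi(w)$. Here $\eta_0$ is smooth with values in $[0,1]$, is supported in $(\tau_0,S+1)$, equals $1$ on $[\tau_0+1,S]$, and satisfies $|\eta_0'|\le2$. All double integrals below are over $[\tau_0,S+1]\times\Omega'$, with respect to $d\tau\,dw$. On this set $|z|\le K$, $\mu\le K$, and $\ell\le2\tau+K$, by Lemma 2.1(ii) and (iv). No constant depends on $S$.

Fix $e$, and let $U=\iint\eta^2v^2$. We estimate in turn the integrals of $\kappa$, $\omega$, and $J$.

Since $\kappa\le\ell_\tau+\sqrt{\mu\kappa}$, we have $\kappa\le2\ell_\tau+\mu$. Integration in $\tau$ gives

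$$\iint(1+\kappa)\le KS.\tag{3.2}$$

Since $\omega=-z_e-zv$, integration by parts gives

$$\iint\eta^2\omega=\iint(2\eta\eta_ez-\eta^2zv)\le KS+K\sqrt{SU}.\tag{3.3}$$

The Jacobian is a divergence, $J=(z\ell_e)_\tau-(z\ell_\tau)_e$. Also $|\ell_\tau|\le K(1+\kappa)$ and $|\ell_e|\le|v|+K\kappa$. Hence, by (3.2),

$$\iint\eta^2J=2\iint\eta z\,(\eta_e\ell_\tau-\eta_\tau\ell_e)\le KS+K\sqrt{SU}.\tag{3.4}$$

On the other hand, (2.8) bounds the last three terms of (2.10):

$$|v(a-z+zd)|\le\tfrac12v^2+K(1+\kappa+\omega),$$

$$|a\kappa z|\le K\kappa\sqrt\omega\le\tfrac12\kappa\omega+K\kappa,\qquad|\omega d|\le K\omega\sqrt\kappa\le\tfrac12\kappa\omega+K\omega .$$

The product $\kappa\omega$ cancels, and we are left with

$$\tfrac12v^2\le J+K(1+\kappa+\omega).$$

Multiply by $\eta^2$, integrate, and use (3.2)–(3.4). The result is $U\le KS+K\sqrt{SU}$, so $U\le KS$. Now (3.3) gives $\iint\eta^2\omega\le KS$, and (2.8) gives

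$$\iint\eta^2\langle e,x_t\rangle^2\le KS.$$

Finally, $\langle p,x_t\rangle=1-\langle w-p,x_t\rangle$ and $w-p\perp p$. Therefore

$$\|x_t\|^2\le K\Big(1+\sum_e\langle e,x_t\rangle^2\Big),\tag{3.5}$$

where $e$ runs over an orthonormal basis of $p^\perp$. This proves (3.1). ∎

THEOREM 3.2. *Assume* (H), *and let $\psi$ be a gauge with $\mathscr I(\psi)<\infty$.*

(i) *For every $b$ and almost every $w\in W$, the length $\Lambda(T)$ of the curve $x(\cdot,w,b)$, measured from any fixed admissible value of $t$, satisfies*

$$\lim_{T\to\infty}\frac{\Lambda(T)}{T\psi(T)}=0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\Lambda(T)}T<\infty.\tag{3.6}$$

(ii) *If $\nabla^2f$ is nonsingular at some point, then the infimal trajectory satisfies* (3.6) *for almost every $x_0\in\mathscr R^\circ$.*

*Proof.* (i) It suffices to consider $w$ in a compact set $\Omega$ and to measure length from $t_1$. The function $\psi^{-2}$ is nonincreasing. Applying (3.1) to its level sets, we obtain

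$$\int_\Omega\int_{t_1}^\infty\frac{\|x_t\|^2}{t\psi(t)^2}\,dt\,dw\le K\mathscr I(\psi)<\infty .$$

So the inner integral is finite for almost every $w$. For such $w$ and $T>T_0\ge t_1$,

$$\Lambda(T)-\Lambda(T_0)\le T\psi(T)\left(\int_{T_0}^\infty\frac{\|x_t\|^2}{t\psi(t)^2}\,dt\right)^{1/2}.\tag{3.7}$$

The last factor is small for large $T_0$. This proves the first relation in (3.6).

Interchanging the order of integration gives

$$\int_{t_1}^T\frac{\Lambda(t)}{t}\,\frac{dt}t\le\int_{t_1}^T\|x_t\|\,\frac{dt}t .$$

By (3.1), the integral of the right side over $\Omega$ is at most $K\ln T$. By Fatou's lemma, the left side divided by $\ln T$ has a finite lower limit for almost every $w$. For these $w$ the ratio $\Lambda(t)/t$ cannot tend to infinity.

(ii) The pairs $(w,b)$ for which (3.6) fails form a Borel set, so Lemma 2.3 applies. ∎

When $m=0$, (2.3) says that $\nabla f(C(t))$ is a positive multiple of $\nabla f(x_0)$. Thus $C$ is a reparametrized orbit of the Newton flow $\dot x=-(\nabla^2f)^{-1}\nabla f$. Condition (H) fails if $f$ is bounded below, and the norm of the gradient takes over the role of $1/T$.

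THEOREM 3.3. *Let $m=0$, let $f$ be bounded below, and let $\psi$ be a gauge with $\mathscr I(\psi)<\infty$. Then, for almost every $x_0\in R^n$,*

$$\Lambda(T)=o\Big(T\,\psi\big(1/\|\nabla f(C(T))\|\big)\Big).\tag{3.8}$$

*Proof.* Take $b$, $\Omega$, $\chi$, $\Omega'$, and $\tau_0$ as in Lemma 3.1. By Lemma 2.1(iii) we may assume that $\ell\ge\tau$ on $[\tau_0,\infty)\times\Omega'$, which is now the domain of integration. Since $\mu=0$, we have $a=d=0$. Hence

$$\ell_\tau=\kappa>0,\qquad J\ge v^2-vz\ge\tfrac12(v^2-z^2).$$

Let $\ell_0=\max_{\Omega'}\ell(\tau_0,\cdot)$, and let $\rho\ge0$ be smooth with compact support in $(\ell_0,\infty)$. Then

$$\rho(\ell)J=(z\rho(\ell)\ell_e)_\tau-(z\rho(\ell)\ell_\tau)_e ,$$

and therefore

$$\iint\chi\rho(\ell)J=\iint\chi_ez\,\rho(\ell)\ell_\tau\le K\int\rho .$$

It follows that

$$\iint\chi\rho(\ell)v^2\le K\int\rho+K\iint\chi\rho(\ell).$$

Put $c=1/\max_{\Omega'}\|w\|$, and let $\rho$ increase to $\rho^*(\sigma)=\psi(ce^\sigma)^{-2}$ on $(\ell_0,\infty)$. The right side stays bounded, because $\rho^*(\ell)\le\rho^*(\tau)$ and $\mathscr I(\psi)<\infty$. By (3.5), for almost every $w\in\Omega$,

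$$\int^\infty\frac{\|x_t\|^2}{t\,\psi(c/\lambda)^2}\,dt<\infty .$$

The function $\psi(c/\lambda)$ is nondecreasing in $t$, and $c/\lambda\le1/\|\nabla f(x)\|$. Arguing as in (3.7), we obtain (3.8) for these $w$. By (2.1) the Hessian of $f$ is positive definite, so Lemma 2.3 completes the proof. ∎

## 4. EXAMPLES AND CONCLUDING REMARKS

All our examples are in the plane, and we build them from the conjugate function. Analyticity comes from Whitney's theorem [15, Lemma 6]: if $G$ is $C^2$ on an open set and $\varepsilon$ is a positive continuous function there, then some analytic function differs from $G$ by less than $\varepsilon$, pointwise, in all derivatives of order at most two. For its use with convex functions see [2].

LEMMA 4.1. *Let $D$ be the open quadrant $\{u_1,u_2>0\}$ or the half-plane $\{u_1>0\}$. Let $G\in C^\infty(D)$ have a negative definite Hessian, let $\nabla G:D\to R^2$ be a proper map, and let $G(r,r)$ stay bounded as $r\to0$. Let $\varepsilon:D\to(0,1]$ be continuous.*

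*Then there is an analytic function $f$ on $R^2$, bounded below and with positive definite Hessian, such that $-\nabla f$ is a diffeomorphism onto $D$ and*

$$\|x-\nabla G(u)\|\le\varepsilon(u)\qquad\text{whenever }u=-\nabla f(x).\tag{4.1}$$

*Proof.* By Whitney's theorem there is an analytic $\tilde G$ with negative definite Hessian such that $|\tilde G-G|\le1$ and $\|\nabla\tilde G-\nabla G\|\le\varepsilon$. The map $\nabla\tilde G$ is injective, open, and proper. Hence it is an analytic diffeomorphism onto $R^2$. Put

$$f(x)=\max_{u\in D}\big(\tilde G(u)-\langle u,x\rangle\big).$$

Then $f$ is analytic, $-\nabla f$ is the inverse of $\nabla\tilde G$, and the Hessian of $f$ is positive definite. Letting $u=(r,r)\to0$ shows that $f$ is bounded below. ∎

For this function $0^+f=\{s\mid\langle u,s\rangle\ge0\text{ for all }u\in D\}$ and $D_f^==\{0\}$. When $D$ is the quadrant, we consider the two programmes

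$$\text{minimize }f(x)\ \text{ subject to } x_1\ge0,\ x_2\ge0,\tag{4.2}$$

$$\text{minimize }f(x),\quad x\in R^2.\tag{4.3}$$

Both satisfy (2.1), with $\mathscr K$ the closed quadrant, and $p$ may be any unit vector in $\mathscr K$. The programme (4.2) satisfies the hypotheses of Theorems 3.1 and 3.2, and (4.3) those of Theorem 3.3. Let $\theta(x_0)\in(0,\pi/2)$ be the polar angle of $-\nabla f(x_0)$.

The next lemma places narrow winding ridges in the graph of $G$. A trajectory that follows a ridge of angular width $\delta$ crosses it about $\delta^{-1/2}$ times.

LEMMA 4.2. *Let $X:(0,\infty)\to(0,\infty)$ be smooth, with*

$$\frac12\le-\frac{rX'(r)}{X(r)}\le2,\qquad\int_0^1X(r)\,dr<\infty.\tag{4.4}$$

*Put $r_j=4^{-j}$ and $T_j=X(r_j)$. For $j$ in an infinite set $\mathscr N$ of positive integers, let $\theta_j\in R$ and $\delta_j\in(0,1]$ be given, with*

$$\delta_j\to0,\qquad\delta_jr_jT_j^2\to\infty.\tag{4.5}$$

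*Then there are $c>0$ and a function $f$ as in Lemma* 4.1, *with $D$ the quadrant, having the following property. For either of the programmes* (4.2), (4.3) *and every $x_0\in\mathscr R^\circ$, there is $A\ge1$ such that*

$$\Lambda(AT_j)\ge c\,T_j\,\delta_j^{-1/2}\tag{4.6}$$

*for all large $j\in\mathscr N$ with $|\theta(x_0)-\theta_j|\le\delta_j/8$. Moreover, $X(\|\nabla f(C(t))\|)=O(t)$.*

*Proof.* Fix a smooth $\beta:R\to[0,1]$, supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put $\nu_j=(-\sin\theta_j,\cos\theta_j)$ and

$$\zeta_j(u)=\langle\nu_j,u\rangle+\delta_j\cos\frac{\|u\|}{\sqrt{\delta_j}},\qquad g_j(u)=\beta(\|u\|)\sqrt{\delta_j^2+\zeta_j(u)^2}.$$

On the annulus $1\le\|u\|\le4$, the function $\zeta_j$ and its first two derivatives are bounded by absolute constants. The function $\zeta\mapsto\sqrt{\delta_j^2+\zeta^2}$ is convex, with derivative bounded by $1$. Hence, for an absolute constant $K_0$, we have $|g_j|\le K_0$ and $\|\nabla g_j\|\le K_0$, and the eigenvalues of $\nabla^2g_j$ are at least $-K_0$.

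With $\epsilon=1/(256K_0)$, define

$$G_0(u)=\int_0^{u_1}X+\int_0^{u_2}X-\frac12\|u\|^2,\qquad G(u)=G_0(u)-\epsilon\sum_{j\in\mathscr N}r_jT_j\,g_j(u/r_j).$$

The terms of the sum are supported in the disjoint annuli $r_j<\|u\|<4r_j$. On the $j$th annulus (4.4) gives

$$X(u_i)\ge X(\|u\|)\ge\frac{T_j}{16},\qquad-X'(u_i)\ge\frac{T_j}{128r_j}.$$

By the choice of $\epsilon$, the Hessian of $G$ is negative definite on $D$, and

$$|\partial_iG(u)+u_i-X(u_i)|\le X(u_i)/16,\qquad i=1,2.\tag{4.7}$$

Since $X(r)\to\infty$ as $r\to0$, (4.7) shows that $\nabla G$ is proper. Since $r_jT_j\le\int_0^1X$, the function $G$ is bounded near $0$. Let $f$ be given by Lemma 4.1 with $\varepsilon=1$.

Fix $x_0$. The constants below may depend on it. Put $x=C(t)$, $u=-\nabla f(x)$, and $r=\|u\|$. For (4.2), equation (2.3) reads

$$u+\frac1t\Big(\frac1{x_1},\frac1{x_2}\Big)=\lambda w ,$$

and for (4.3) it reads $u=\lambda w$. The vector $w$ has positive coordinates and polar angle $\theta(x_0)$. By Lemma 2.1(iii), $u\to0$. So (4.1) and (4.7) give $X(u_i)/2\le x_i\le2X(u_i)$ for large $t$. As $t=\langle w,x\rangle-b$, we obtain

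$$\frac{X(r)}K\le t\le K\big(X(u_1)+X(u_2)\big),\qquad\|u-\lambda w\|\le\frac K{X(r)^2}.\tag{4.8}$$

In particular, the last assertion of the lemma holds.

Let $j\in\mathscr N$ be large, with $|\theta(x_0)-\theta_j|\le\delta_j/8$. Consider any $t\ge1$ at which $2r_j\le r\le3r_j$. By (4.8) and (4.5), the polar angle of $u$ is $\theta(x_0)+o(\delta_j)$. Thus $u_1$ and $u_2$ are both of order $r_j$, and $t\le AT_j$ with $A$ independent of $j$. Also

$$|\langle\nu_j,u/r_j\rangle|\le\delta_j/2.\tag{4.9}$$

For each integer $k$ with $2\le k\pi\sqrt{\delta_j}\le3$, let $t_k$ be the first time $t\ge1$ at which $r=k\pi\sqrt{\delta_j}\,r_j$. These times decrease as $k$ increases. At the point $u(t_k)/r_j$ we have $\nabla\zeta_j=\nu_j$, and $(-1)^k\zeta_j\ge\delta_j/2$ by (4.9). Therefore (4.1) gives

$$C(t_k)=\nabla G_0(u(t_k))-(-1)^k\epsilon\,\sigma_kT_j\nu_j+O(1),\qquad\frac1{\sqrt5}\le\sigma_k\le1 .$$

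The points $u(t_k)$ and $u(t_{k+1})$ are at distance $O(r_j\sqrt{\delta_j})$, and $\|\nabla^2G_0\|=O(T_j/r_j)$ on the segment between them. Hence

$$C(t_{k+1})-C(t_k)=(-1)^k\epsilon(\sigma_k+\sigma_{k+1})T_j\nu_j+o(T_j),\tag{4.10}$$

uniformly in $k$. For large $j$ this vector has norm at least $\epsilon T_j/2$, and there are at least $1/(4\sqrt{\delta_j})$ such consecutive pairs. This proves (4.6) with $c=\epsilon/8$. ∎

THEOREM 4.1. *In each part below, $f$ is an analytic function on $R^2$ that is bounded below, has a positive definite Hessian, and has the closed quadrant as its cone of recession.*

(i) *Let $\sigma(T)>0$ decrease to $0$. There is $f$ such that, for the programme* (4.2) *and all $x_0$ in a dense $G_\delta$ subset of $\mathscr R^\circ$,*

$$\limsup_{T\to\infty}\frac{\Lambda(T)}{\sigma(T)\,T^{3/2}}=\infty .$$

(ii) *Let $\psi$ be a gauge with $\mathscr I(\psi)=\infty$. There is $f$ such that, for the programme* (4.2) *and every $x_0\in\mathscr R^\circ$,*

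$$\limsup_{T\to\infty}\frac{\Lambda(T)}{T\psi(T)}=\infty .$$

*For the programme* (4.3) *and every $x_0\in R^2$, the same holds with $\psi(1/\|\nabla f(C(T))\|)$ in place of $\psi(T)$.*

*Proof.* (i) Choose $j_1<j_2<\cdots$ so that $r_{j_k}^{-2/3}\ge8^k$ and $\sigma(r_{j_k}^{-2/3})\le4^{-k}$. Put $\mathscr N=\{j_k\}$ and

$$X(r)=r^{-2/3}\Big(1+\sum_{k\ge1}2^{-k}\frac{r_{j_k}^{2/3}}{r+r_{j_k}}\Big).$$

For each term of $X$, the ratio in (4.4) lies in $[2/3,5/3]$. The integral of the $k$th term over $(0,\infty)$ is a fixed multiple of $2^{-k}$. So (4.4) holds.

For $j=j_k$ we have $T_j\ge r_j^{-2/3}$ and $r_jT_j\ge2^{-k-1}$. Put $\delta_j=4^k/T_j$. Then $\delta_j\le2^{-k}$ and $\delta_jr_jT_j^2\ge2^{k-1}$, which gives (4.5). Choose the angles $\theta_{j_k}$ to be dense in $(0,\pi/2)$, and apply Lemma 4.2.

The map $x_0\mapsto\theta(x_0)$ is continuous and open. By Baire's theorem, the points $x_0$ with $|\theta(x_0)-\theta_j|<\delta_j/8$ for infinitely many $j\in\mathscr N$ form a dense $G_\delta$ set. For such a point and all large such $j=j_k$,

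$$\Lambda(AT_j)\ge c\,2^{-k}T_j^{3/2},\qquad\sigma(AT_j)\le4^{-k}.$$

This proves (i).

(ii) Take $X(r)=r^{-2/3}$, so that $T_j=4^{2j/3}$ and $r_jT_j^2=4^{j/3}$. Since $\mathscr I(\psi)=\infty$, the numbers $\alpha_j=\min\{1,\psi(T_j^2)^{-2}\}$ have an infinite sum. Put

$$\delta_j=\frac{\alpha_j}{\alpha_1+\dots+\alpha_j}.$$

Then $\delta_j\to0$ and $\delta_j\psi(T_j^2)^2\to0$, while $\sum\delta_j=\infty$ by the Abel–Dini theorem. Let $\mathscr N=\{j\mid\delta_j\ge j^{-2}\}$. Then $\sum_{j\in\mathscr N}\delta_j=\infty$, and (4.5) holds.

Lay the intervals $[\theta_j-\delta_j/8,\theta_j+\delta_j/8]$, $j\in\mathscr N$, end to end from $0$, starting afresh each time $\pi/2$ is passed. Every angle in $(0,\pi/2)$ is then covered infinitely often. By Lemma 4.2, for every $x_0$ there are infinitely many $j$ with

$$\frac{\Lambda(AT_j)}{AT_j\,\psi(T_j^2)}\ge\frac{c}{A\sqrt{\delta_j}\,\psi(T_j^2)},$$

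and the right side tends to infinity. The last assertion of that lemma gives $1/\|\nabla f(C(t))\|=O(t^{3/2})$. So both $AT_j$ and $1/\|\nabla f(C(AT_j))\|$ are smaller than $T_j^2$ for large $j$, and both claims follow. ∎

*Remark* 2. In the example of part (ii), no trajectory has a limiting direction. Since $\langle w,\nu_j\rangle\to0$ along the indices used, (4.10) gives $t_{k+1}-t_k=o(T_j)$. If $C(t)/\|C(t)\|$ converged, then so would $C(t)/t$. The left side of (4.10) would then be $o(T_j)$, a contradiction. For gradient curves without a limiting direction, see [3, 6].

The last example shows that condition (H) cannot be dropped from Theorem 3.2.

THEOREM 4.2. *Let $\Phi:(0,\infty)\to(0,\infty)$ be nondecreasing. There is an analytic function $f$ on $R^2$, bounded below and with positive definite Hessian, such that the unconstrained programme satisfies* (2.1) *and $\Lambda(T)/\Phi(T)\to\infty$ for every $x_0$.*

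*Proof.* Let $N_k=6+k\Phi(4k+4)$ for $k\ge1$. Place intervals $L_k$ of length $N_k^2+2$ in order along $(0,\infty)$, each preceded by a gap of length $1$. Choose a smooth $\rho:R\to(0,1]$ equal to $1$ on $(-\infty,0]$ and to $N_k^{-2}$ on $L_k$. Let $\beta_k$ be smooth, supported in $L_k$, and equal to $1$ on the middle part of $L_k$ of length $N_k^2$. We take $\beta_k,\beta_k',\beta_k''$ bounded uniformly in $k$.

On the half-plane $D$ use the coordinates $\ell=-\ln u_1$ and $\theta=u_2/u_1$. Put

$$X(r)=\int_0^{-\ln r}\rho,\qquad h(\ell,\theta)=\sum_k\beta_k(\ell)\,\frac{\cos(N_k\theta-\ell)}{N_k^2},$$

$$G(u)=\int_0^{u_1}X-u_1\Big(\frac{\theta^2}2+\epsilon h\Big).$$

The function $X$ is a decreasing bijection onto $R$, and $|X(r)|\le|\ln r|$. In the basis $(1,\theta),(0,1)$, the quadratic form $-u_1\nabla^2G$ has the matrix

$$\begin{pmatrix}\rho+\epsilon(h_{\ell\ell}-h_\ell)&-\epsilon h_{\ell\theta}\\-\epsilon h_{\ell\theta}&1+\epsilon h_{\theta\theta}\end{pmatrix}.$$

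For $\ell\in L_k$ its diagonal entries are $N_k^{-2}(1+O(\epsilon))$ and $1+O(\epsilon)$, and the others are $O(\epsilon/N_k)$, with absolute constants. Elsewhere $h=0$. So the matrix is positive definite for a small fixed $\epsilon\in(0,1)$. Furthermore,

$$\partial_2G=-\theta-\epsilon h_\theta,\qquad\partial_1G+\theta\,\partial_2G=X(u_1)-\frac{\theta^2}2-\epsilon(h-h_\ell).\tag{4.11}$$

A bound on $\nabla G$ therefore bounds both $\theta$ and $X(u_1)$, so $\nabla G$ is proper. Apply Lemma 4.1 with $\varepsilon=\epsilon\rho(\ell)/2$. The cone $\mathscr K$ is the ray generated by $p=(1,0)$.

Along a trajectory, $w=(1,\theta)$ is constant and $u=\lambda w$, so $\ell$ increases to infinity. By (4.1) and (4.11), $t=X(u_1)+O(1)$. For $\ell\in L_k$ we have $k-1\le X(u_1)\le3k$. Hence $1\le t\le4k$ there, when $k$ is large.

On the middle part of $L_k$, the second coordinate of $C(t)$ differs from

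$$-\theta+\epsilon N_k^{-1}\sin(N_k\theta-\ell)$$

by at most $\epsilon/(2N_k)$. It thus changes by at least $\epsilon/N_k$ between consecutive extrema of the sine. There are at least $N_k^2/\pi-2\ge N_k^2/4$ such changes. Therefore

$$\Lambda(4k)\ge\frac{\epsilon N_k}4\ge\frac{\epsilon k}{4}\,\Phi(4k+4)$$

for large $k$, which proves the theorem. ∎

In conclusion, the programmes (4.2) show that the two notions of a typical starting point can disagree as strongly as Theorem 3.1 allows. For the objective of Theorem 4.1(i), the length comes close to $T^{3/2}$, along a sequence of values of $T$, for a residual set of starting points. Yet for almost every starting point it exceeds $T$ by less than a logarithmic factor. Under the hypotheses of Theorem 3.2(ii), a starting point drawn from any density therefore avoids the long trajectories with probability one.

We have not determined how the constant in Lemma 3.1 depends on $n$ and $m$, or the worst-case length for polynomial constraints of degree greater than two.
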